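# Permutation invariant improvement of linear filters: a threshold at prediction error 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal means observed along time can be estimated by predicting each mean linearly from the other observations and applying one scalar correction to all the residuals. We ask whether a general permutation invariant correction can do better. For independent observations it asymptotically cannot, but residuals are dependent. We show that the answer is governed by $\sigma_n$, the standard deviation of the error in predicting a residual from the preceding ones. For a time invariant filter and bounded residual means, the gain is $o(n)$ if $n\sigma_n\to\infty$. This covers Kalman filters, whether or not their model is correct. If $n\sigma_n\to0$, then for typical means the time order can be recovered from the unordered residuals, and the permutation invariant oracle is asymptotically as good as an unrestricted one. Both cases occur for filters whose coefficients decay faster than any power. No mixing or Markov property is assumed, and the results also apply to the compound decision problem with correlated errors.

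## 1 Introduction and Preliminaries

Let $Y_j=\mu_j+\varepsilon_j$, where $j$ denotes time and the $\varepsilon_j$ are i.i.d. $N(0,1)$. The goal is to estimate $\mu_1,\dots,\mu_n$ with small total squared error. The index $j$ ranges over a set of integers containing $\{1,\dots,n\}$, which allows for a warm up. A linear filter predicts $\mu_i$ from the other observations,
$$\tilde\mu_i=\sum_{j\ne i}b_{ij}Y_j .$$
The filter is *sequential* if $b_{ij}=0$ for $j>i$, and *retrospective* otherwise. Denote
$$Z_i=Y_i-\tilde\mu_i,\qquad \nu_i=\mu_i-\tilde\mu_i,\qquad i=1,\dots,n .$$

Greenshtein, Mansura and Ritov (2014) proposed to improve the filter by using $\tilde\mu_i+\delta(Z_i)$, where the scalar function $\delta$ is learned by empirical Bayes methods. Their benchmark is the best such $\delta$. They point out that the residuals do not form a regular empirical Bayes problem. They then argue informally that the dependence is only local, and should therefore vanish asymptotically for a procedure that treats all residuals symmetrically.

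Our goal is to find out when this is true. That is, when is the best scalar correction as good as the best permutation invariant one? It turns out that locality is neither sufficient nor necessary. What matters is
$$\sigma_k^2=\operatorname{Var}(Z_k\mid Z_1,\dots,Z_{k-1}),$$
computed with $\mu$ fixed. The $n$ residuals lie at distances of order $1/n$ from each other on the line. If $\sigma_k\gg1/n$, many of them are plausible successors of $Z_1,\dots,Z_{k-1}$. If $\sigma_k\ll1/n$, typically only one is. Section 2 proves that in the first case symmetry does remove the dependence. Section 3 proves that in the second case the time order can be reconstructed. The two results meet in Section 4, which gives the threshold for time invariant filters. Examples are discussed in Section 5.

### 1.1 Permutation invariant oracles and dependent observations

In the compound decision problem of Robbins (1951) the observations are independent. The equivalence of the simple and the permutation invariant oracles was proved by Hannan and Robbins (1955) for two distributions, and by Greenshtein and Ritov (2009) for squared error loss. Han and Niles-Weed (2024) and Liang and Han (2025) sharpened it by bounding the divergence between a shuffled sample and an i.i.d. one. For normal means in $[-h,h]$, the latter paper bounds the difference of the regrets against the two oracles by $O(h^4\wedge h\log^{3/2}n)$. Weinstein (2021) describes the optimal rule in general permutation invariant problems. As far as we know, the equivalence has not been studied for serially dependent errors.

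Empirical Bayes estimation with correlated Gaussian errors was recently analyzed by Han and Zhang (2026), and extended by Chen, Deb and Ignatiadis (2026). Their benchmark is the marginal Bayes rule. Han and Zhang show by example that the full Bayes rule can be better by a constant per coordinate. Our results determine when a permutation invariant rule can exploit the correlation.

The passage from a divergence to a difference of risks follows the approach of Han and Niles-Weed and of Liang and Han. The divergence itself needs a different argument, since the likelihood is no longer a permanent. We reveal the time order one step at a time, in the spirit of Radhakrishnan's (1997) entropy proof of Bregman's theorem. The recovery result is related to unlabeled sensing (Unnikrishnan, Haghighatshoar and Vetterli, 2018) and to geometric planted matching (Kunisky and Niles-Weed, 2022), where union bounds over cycles and the scale $1/n$ also appear.

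### 1.2 Simple and permutation invariant corrections

Let $B=(b_{ij})$, with $b_{ii}=0$. Let $A$ have entries $A_{ii}=1$ and $A_{ij}=-b_{ij}$ for $j\neq i$, and let $\theta=A\mu$. Then, with $H=-B$,
$$Z=\theta+A\varepsilon,\qquad \nu=\theta+H\varepsilon. \tag{1}$$
We work with (1) for general $A$ and $H$. The choice $H=0$ is the compound decision problem with correlated errors. The means are fixed unless stated otherwise.

The estimator $\tilde\mu+\Psi(Z)$ has risk $r(\Psi)=E\|\Psi(Z)-\nu\|^2$. For a permutation $\pi$, write $z_\pi=(z_{\pi(1)},\dots,z_{\pi(n)})$.

**Definition 1.** A correction $\Psi:\mathbb R^n\to\mathbb R^n$ is *simple* if $\Psi(z)=(\delta(z_1),\dots,\delta(z_n))$ for some $\delta$. It is *permutation invariant* if $\Psi(z_\pi)=\Psi(z)_\pi$ for all $\pi$. The infima of $r(\Psi)$ over simple, over permutation invariant, and over all corrections are denoted by $r^S$, $r^{PI}$ and $r^O$.

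These are oracle risks, since the optimal $\Psi$ may depend on $\theta$. Clearly $r^S\ge r^{PI}\ge r^O$.

A prime denotes shuffling. Thus $Z'=Z_\Pi$ and $\nu'=\nu_\Pi$, where $\Pi$ is an independent uniform permutation. The risk of a permutation invariant $\Psi$ equals $E\|\Psi(Z')-\nu'\|^2$. Hence, as in Greenshtein and Ritov (2009), the two oracles are $E(\nu_i'\mid Z')$ and $E(\nu'_i\mid Z'_i)$, and
$$r^S-r^{PI}=nE\bigl\{E(\nu'_1\mid Z')-E(\nu_1'\mid Z_1')\bigr\}^2. \tag{2}$$

**Example 1.** Divide time into blocks of three, and predict each mean by the average of the other two observations in its block. Let $\mu=(1,0,0)$ in every block. The residuals of a block sum to zero, and almost surely no other triple does. A permutation invariant rule can therefore identify the blocks and use within each of them the permutation invariant oracle for $n=3$. By Bayes' formula, its first coordinate is
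$$\frac{z_1-1}{3}+\frac{e^{2z_1/3}}{e^{2z_1/3}+e^{2z_2/3}+e^{2z_3/3}} .$$
On the plane $z_1+z_2+z_3=0$ this is not a function of $z_1$ alone. By (2) there is a fixed gain in each block, and $r^S-r^{PI}\ge cn$. So even dependence of finite range need not disappear.

The example uses exact linear relations among the residuals. From now on we exclude these, and ask how close to degeneracy one may come.

### 1.3 Assumptions

**Assumption 1.** The matrix $\Sigma=AA^{\mathsf T}$ is nonsingular and its diagonal entries are at least 1. The operator norms of $A$ and $H$ are at most $K$, where $K\ge1$.

**Assumption 2.** $|\theta_i|\le h$ for $i=1,\dots,n$.

The condition on the diagonal is automatic for filters. Assumption 2 bounds the bias of the filter and not the means themselves. Since $A$ has rank $n$, every $\theta$ equals $A\mu$ for some finitely supported $\mu$. We write $C,c$ for positive constants that depend only on $h$ and $K$, and $\log^+=\max(\log,0)$.

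## 2 Unpredictable residuals

Our main upper bound depends on the correlations only through $K$ and $\sigma_1,\dots,\sigma_n$.

**Theorem 1.** *Under Assumptions 1 and 2:*

*i) For every $\tau\in(0,1]$,*
$$r^S-r^{PI}\le Cnt\log^4(2+1/t),\qquad t=\frac1{\sqrt n}+\frac1{n\tau}+\frac1n\sum_{k=1}^n\log^+\frac{\tau}{\sigma_k}.$$
*In particular, $r^S-r^{PI}=o(n)$, uniformly in $\theta$, whenever*
$$\frac1n\sum_{k=1}^n\log\Bigl(1+\frac1{n\sigma_k}\Bigr)\to0. \tag{3}$$

*ii) Suppose also that $|A_{ij}|+|H_{ij}|\le K(1+|i-j|)^{-2}$, and that either (1) comes from a sequential filter or $\Sigma\succeq K^{-1}I$. Then $r^S-r^{PI}\le C\log^4n$ for $n\geq2$.*

The proof is given in the appendix. Part i) needs no decay of the coefficients and no lower bound on the eigenvalues of $\Sigma$. Under (3), a procedure that attains $r^S+o(n)$ is asymptotically optimal among all permutation invariant corrections. For independent errors, the bounds quoted in Section 1.1 are better than part ii) by logarithmic factors.

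The main tool is an inequality for shuffled samples. Let $X=(X_1,\dots,X_n)$ be a nondegenerate Gaussian vector with components in $\mathbb R^d$. Denote its density by $p$, its marginal densities by $p_j$, and put $q=n^{-1}\sum_j p_j$. The shuffled sample $X'$ has density $\bar p(x)=\sum_\pi p(x_\pi)/n!$. Let
$$D=\mathrm{KL}(\bar p\,\|\,q^{\otimes n}).$$

Write $X_{<k}=(X_1,\dots,X_{k-1})$. For each $k$, let $g_k(\cdot\mid x_{<k})$ be a normal density whose mean is affine in $x_{<k}$ and whose covariance is fixed. Given $X$, draw $X_k^*$ from $g_k(\cdot\mid X_{<k})$. Let $f_{jk}(\cdot\mid x)$ be the conditional density of $X_j$ given $X_k^*=x$, and define
$$S_k(x)=\sum_{j\ge k}f_{jk}(x\mid x).$$
This is the expected density of the observations not yet used, at the point where the next one is predicted to be.

**Lemma 1.** *Suppose that $\lambda>0$ is a function such that $S_k(x)\le\sum_{j>k}p_j(x)+\lambda(x)$ for all $k$ and $x$. Then*
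$$D\le\sum_{k=1}^nE\log\frac{p(X_k\mid X_{<k})}{g_k(X_k\mid X_{<k})}+\int_{\mathbb R^d}\int_0^{nq(x)}\log\Bigl(1+\frac{\lambda(x)}{s}\Bigr)\,ds\,dx .$$

*Proof.* By normality, the densities below are positive and continuous, and their logarithms have finite expectations.

Given the unordered set $\{X_1,\dots,X_n\}$, an ordering $x$ has conditional probability $p(x)/\{n!\,\bar p(x)\}$. We compare this with a second distribution on the orderings. Having chosen $x_{<k}$, choose $x_k$ among the remaining points with probability proportional to
$$w_k(y)=g_k(y\mid x_{<k})/S_k(y).$$
The divergence between the two distributions is nonnegative, so
$$E\log\frac{p(X)}{n!\,\bar p(X)}\ge\sum_kE\log w_k(X_k)-\sum_kE\log\sum_{j\ge k}w_k(X_j). \tag{4}$$

Let $p_k^*$ be the density of $X_k^*$. For $j\ge k$, the joint density of $(X_j,X_k^*)$ at $(x,y)$ is
$$p_j(x)\,E\{g_k(y\mid X_{<k})\mid X_j=x\}=f_{jk}(x\mid y)\,p_k^*(y).$$
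Setting $y=x$ gives
$$E\sum_{j\ge k}w_k(X_j)=\int\frac{\sum_{j\ge k}f_{jk}(x\mid x)}{S_k(x)}\,p_k^*(x)\,dx=1 .$$
By Jensen's inequality, each expectation in the last sum of (4) is nonpositive. Therefore
$$E\log\bar p(X)\le\sum_kE\log\frac{p(X_k\mid X_{<k})}{g_k(X_k\mid X_{<k})}+\int\sum_kp_k\log S_k-\log n! . \tag{5}$$

Fix $x$ and put $U_k=\sum_{j>k}p_j(x)$. Then $U_0=nq$, $U_n=0$ and $p_k=U_{k-1}-U_k$. By the hypothesis,
$$p_k\log S_k\le(U_{k-1}-U_k)\log(U_k+\lambda)\le\int_{U_k}^{U_{k-1}}\log(s+\lambda)\,ds .$$
Summing over $k$,
$$\sum_kp_k\log S_k\le nq\log(nq)-nq+\int_0^{nq}\log(1+\lambda/s)\,ds .$$
Substitute this in (5). The lemma follows, since $D=E\log\bar p(X)-n\int q\log q$ and $\log n!\ge n\log n-n$. ∎

## 3 Predictable residuals

We now consider the mirror image of (3),
$$\frac1n\sum_{k=1}^n\log(1+n\sigma_k)\to0. \tag{6}$$
Let $\hat Z$ be the rearrangement $z$ of $Z$ that minimizes $(z-\theta)^{\mathsf T}\Sigma^{-1}(z-\theta)$, with ties broken lexicographically. It depends only on $\theta$ and on the unordered residuals. Let $N=\#\{k:\hat Z_k\ne Z_k\}$.

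Some restriction on $\theta$ is needed for $N$ to be small. If $\theta=0$ and the noise is stationary, the sequence cannot be told from its time reversal. We therefore take $\theta$ to be a typical point of the cube.

**Theorem 2.** *Suppose that $\Sigma$ is nonsingular and (6) holds. Let $\theta_1,\dots,\theta_n$ be i.i.d. uniform on $[-h,h]$, where $h>0$ is fixed, and independent of $\varepsilon$. Then $EN=o(n)$.*

*Proof.* Write $\xi=A\varepsilon$ and $\Sigma^{-1}=T^{\mathsf T}T$, where $T$ is the inverse of the Cholesky factor of $\Sigma$. Thus $T$ is lower triangular and $T_{kk}=1/\sigma_k$. Call $\pi$ *acceptable* if $\|T(Z_\pi-\theta)\|^2\le2n$. The identity is acceptable with probability tending to one, and in that case so is the minimizer.

Let $V(\pi)$ be the set of indices that are not the largest in their cycle. A permutation that moves $m$ indices has $|V(\pi)|\ge m/2$. It therefore suffices to show, for each $\beta\in(0,1)$, that with probability tending to one no $\pi$ with $|V(\pi)|\ge\beta n$ is acceptable.

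Fix such a $\pi$. Put $V=V(\pi)$, $v=|V|$ and $u=\theta_\pi-\theta$, so that
$$T(Z_\pi-\theta)=Tu+T\xi_\pi .$$
Condition on $\xi$ and on $\theta_i$, $i\notin V$. We compute the Jacobian of $\theta_V\mapsto(Tu)_V$ in two steps.

First, $u_i=\theta_{\pi(i)}-\theta_i$. If each cycle is traversed backwards from its largest index, the map $\theta_V\mapsto u_V$ is triangular with diagonal entries $-1$.

Second, $u$ sums to zero over each cycle. So for $l\notin V$, the coordinate $u_l$ is a linear combination of coordinates of $u_V$ with indices smaller than $l$. Since $T$ is lower triangular, the map $u_V\mapsto(Tu)_V$ is lower triangular too, with diagonal entries $1/\sigma_i$, $i\in V$.

Hence the conditional density of $(Tu)_V$ is at most $\prod_{i\in V}\{\sigma_i/(2h)\}$. If $\pi$ is acceptable, this vector lies in a given ball of radius $\sqrt{2n}$ in $\mathbb R^v$. The volume of the ball is at most $(4\pi en/v)^{v/2}\le(4\pi e/\beta)^{v/2}$. Consequently, for some $M=M(\beta,h)\ge1$,
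$$P(\pi\text{ is acceptable})\le\prod_{i\in V}(M\sigma_i/e)\le e^{-\beta n}\prod_{i\in V}M\sigma_i .$$

Every permutation is obtained exactly once by inserting $n,n-1,\dots,1$ in this order. The index $i$ either opens a new cycle, in which it is the largest, or is placed after one of the $n-i$ indices already present. Thus
$$\sum_\pi\prod_{i\in V(\pi)}M\sigma_i=\prod_{i=1}^n\{1+(n-i)M\sigma_i\}\le\prod_{i=1}^n(1+n\sigma_i)^M .$$
This is $e^{o(n)}$ by (6), and the union bound completes the proof. ∎

## 4 Time invariant filters

Suppose that $b_{ij}=b_{j-i}$ for $j\in\mathbb Z$, where $b_0=0$ and $\sum_l|b_l|<\infty$. Denote
$$a(\omega)=1-\sum_lb_le^{il\omega},\qquad s^2=1+\sum_lb_l^2,\qquad \kappa=\frac1{2\pi}\bigl|\{\omega\in[-\pi,\pi]:a(\omega)=0\}\bigr| .$$
The noise $\xi=A\varepsilon$ is stationary, with variance $s^2$ and spectral density proportional to $|a|^2$. Assumption 1 holds. The sequence $\sigma_k$ does not depend on $n$ and is nonincreasing.

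**Theorem 3.** *Fix a time invariant filter and $h>0$.*

*i) If $n\sigma_n\to\infty$, then $\sup_{\theta\in[-h,h]^n}(r^S-r^{PI})=o(n)$.*

*ii) If $n\sigma_n\to0$ and $\theta$ is uniform on $[-h,h]^n$, then $r^{PI}/n$ and $r^O/n$ both converge to $\kappa$ in probability. On the other hand, for every $\theta$,*
$$r^S/n\ge1-s^{-2}>\kappa .$$

*Proof.* i) By monotonicity, the average in (3) is at most $1/(n\sigma_n)$. Apply Theorem 1.

ii) Since $\nu_k=Z_k-\varepsilon_k$, estimating $\nu_k$ is equivalent to estimating $\varepsilon_k$. A simple rule has risk at least $\operatorname{Var}(\varepsilon_k\mid Z_k)=1-s^{-2}$ in each coordinate. By the Cauchy–Schwarz inequality,
$$1=\frac1{2\pi}\int a\le s\sqrt{1-\kappa}.$$
Equality would make $a$ constant on $\{a\ne0\}$. By continuity this forces $a\equiv1$ and $\sigma_n\equiv1$, contrary to the hypothesis. Hence $1-s^{-2}>\kappa$.

In the spectral representation of $\varepsilon$, the closed span of $\{\xi_j:j\in\mathbb Z\}$ consists of the square integrable functions supported on $\{a\ne0\}$. So $\operatorname{Var}(\varepsilon_k\mid\xi_j,\,j\in\mathbb Z)=\kappa$, and $r^{PI}\ge r^O\ge n\kappa$ for every $\theta$.

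It remains to bound the average of $r^{PI}$ from above. Using $\log(1+x)\le\sqrt x$ and $k\sigma_k\to0$,
$$\frac1n\sum_k\log(1+n\sigma_k)\le\frac1{\sqrt n}\sum_{k=1}^n\frac{\sqrt{k\sigma_k}}{\sqrt k}\to0 .$$
Thus (6) holds and Theorem 2 applies.

Given $\beta>0$, choose $c_{-m},\dots,c_m$ with $E(\varepsilon_0-\sum_lc_l\xi_l)^2\le\kappa+\beta$. Define
$$\Psi_k^0(z)=z_k-\sum_{|l|\le m}c_l(z_{k+l}-\theta_{k+l}),\qquad m<k\le n-m,$$
and $\Psi_k^0(z)=z_k$ for the other $k$. Then $r(\Psi^0)\le n(\kappa+\beta)+2m$.

Let $\Psi$ be the rule that computes $\hat Z$ and assigns $\Psi_k^0(\hat Z)$ to the coordinate holding the value $\hat Z_k$. Set $\Psi=0$ on the null set where two coordinates are equal. This rule is permutation invariant. It satisfies $\Psi_k(Z)=\Psi_k^0(Z)$ except on a set $\mathcal B$ of at most $(2m+1)N$ indices.

Since $\hat Z$ is a rearrangement of $Z$, we have $\sum_k\Psi_k(Z)^4\le C_\beta\sum_k(Z_k^4+h^4)$, where $C_\beta$ does not depend on $n$. Averaging also over $\theta$,
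$$E\sum_{k\in\mathcal B}\{\Psi_k(Z)-\nu_k\}^2\le(E|\mathcal B|)^{1/2}\Bigl(E\sum_k\{\Psi_k(Z)-\nu_k\}^4\Bigr)^{1/2}=o(n).$$
Hence $\limsup Er^{PI}/n\le\kappa+\beta$. Since $\beta$ is arbitrary and $r^{PI}\ge r^O\ge n\kappa$, the claim follows. ∎

Part i) says that the restriction to a simple function costs asymptotically nothing. In part ii), permutation invariance is asymptotically no restriction at all on the oracle. If $a$ vanishes only on a null set, the oracle has risk $o_p(n)$.

Part ii) concerns the benchmark, and does not supply an estimator that works without knowing $\theta$. The means $\mu$ that produce a typical bounded $\theta$ may be very large there, unlike those of Example 1.

**Remark.** The same threshold appears in the law of the residuals, and there no randomization of $\theta$ is needed. Let $D_n$ be the divergence of $Z'$ from an i.i.d. sample with the same marginal. In case i), $D_n=o(n)$ by (10) below and data processing. In case ii), the inequality $\bar p\ge p/n!$ and the concavity of entropy give $D_n\ge\sum_k\log\{s/(k\sigma_k)\}$. So $D_n/n\to\infty$ for every $\theta$.

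We do not settle the critical case, in which $n\sigma_n$ has a finite positive limit. Nor do we treat filters with estimated coefficients.

## 5 Examples

**Kalman filters.** For any sequential filter, $\varepsilon_k$ enters $Z_k$ with coefficient 1 and does not enter the earlier residuals. Hence $\sigma_k\ge1$. Under Assumptions 1 and 2, Theorem 1 gives
$$r^S-r^{PI}=O(\sqrt n\log^4n).$$
This improves to $O(\log^4n)$ when the coefficients decay quadratically.

Now consider the retrospective Kalman filter in steady state. Suppose that the working model for $\mu$ is stationary or ARIMA, with spectral or pseudo-spectral density $f_\mu$, normalized so that the noise has density 1. The residual filter $a$ is then proportional to $1/(1+f_\mu)$. It is bounded and $\log a$ is integrable. By the Kolmogorov–Szegő formula (Brockwell and Davis, 1991, Section 5.8),
$$\sigma_k\ge\exp\Bigl\{\frac1{2\pi}\int\log a\Bigr\}>0 .$$
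So the bound $O(\sqrt n\log^4n)$ holds again, even for long memory models. For a stationary ARMA model, $a$ is analytic and bounded away from zero, and we get $O(\log^4n)$. Apart from Assumption 2, the true means need not be related to the working model.

**A family that crosses the threshold.** For $\alpha>0$, let $f_\alpha$ be the even function given on $(0,\pi)$ by
$$f_\alpha(\omega)=\frac{e^{(2\omega-\pi)\phi(\omega)}}{\cosh\{\pi\phi(\omega)\}},\qquad\phi(\omega)=\frac\alpha2\cot\omega .$$
Rosenblatt (1957) proved that a process with this spectral density has prediction variance $\sigma_n^2\sim c_\alpha n^{-\alpha}$, with $c_\alpha>0$. See also Theorem B in Babayan, Ginovyan and Taqqu (2020).

Take $a$ proportional to $\sqrt{f_\alpha}$, with $(2\pi)^{-1}\int a=1$. This function is infinitely differentiable and vanishes only at $0$ and $\pm\pi$. The filter is therefore symmetric, and its coefficients decay faster than any power. It satisfies the locality assumption of Greenshtein, Mansura and Ritov for every $\alpha$, and their tightness assumption follows from Assumption 2. Nevertheless, there are two regimes.

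- If $\alpha<2$, then $r^S-r^{PI}=O(n^{\max(\alpha,1)/2}\log^4n)$ uniformly in $\theta$. This is Theorem 1 with $\tau=\min(1,\sigma_n)$.
- If $\alpha>2$, then $r^{PI}=o_p(n)$ for uniform $\theta$, whereas $r^S\ge n(1-s^{-2})$.

For all $\alpha>0$ the noise $\xi$ is perfectly predictable from its infinite past. So the dividing line is not Szegő's condition.

**Correlated errors.** Let $Z\sim N(\theta,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix with bounded norm, and let the target be $\theta\in[-h,h]^n$. This is (1) with $A=\Sigma^{1/2}$ and $H=0$. Under (3), Theorem 1 extends the Hannan–Robbins equivalence to this model.

Under (6) the equivalence fails. The rule that assigns $\theta_k$ to the coordinate holding $\hat Z_k$ has loss at most $4h^2N$. So $r^{PI}=o_p(n)$ for uniform $\theta$. Meanwhile $r^S/n$ is the Bayes risk for the empirical distribution of $\theta$. By dominated convergence it tends to the Bayes risk for the uniform prior, which is positive.

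## 6 Appendix: Proof of Theorem 1

Let $\eta_1,\dots,\eta_n$ be i.i.d. $N(0,1)$, independent of $\varepsilon$. Put $W=\nu+\eta$ and $X_j=(Z_j,W_j)$. We use the notation of Lemma 1 with $d=2$.

By Assumption 1, $X$ is nondegenerate and $\|\operatorname{Cov}X\|\le C$. The matrix $\Omega_j=\operatorname{Cov}X_j$ has determinant $\operatorname{Var}(Z_j)\operatorname{Var}(W_j\mid Z_j)\ge1$. Hence $cI\preceq\Omega_j\preceq CI$. By Assumption 2, $q(x)\le Ce^{-c|x|^2}$.

**Step 1: from divergence to risk.** Let $P$ and $Q$ be the conditional laws of $W_1'$ given $Z'$ and given $Z_1'$, respectively. Their means are the two conditional expectations in (2).

By the chain rule, $D$ is at least the expected divergence of the law of $W'$ given $Z'$ from the product of the laws of $W_i'$ given $Z_i'$. A divergence from a product measure is at least the sum of the marginal divergences. By exchangeability, $E\,\mathrm{KL}(P\|Q)\le D/n$.

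For $L\ge1$, the means of $P$ and $Q$ differ by at most
$$L\|P-Q\|_1+\int_{|w|>L}|w|\,dP+\int_{|w|>L}|w|\,dQ .$$
By Jensen's inequality, each integral has second moment at most $E[W_1'^2\,1\{|W_1'|>L\}]\le Ce^{-cL^2}$. Pinsker's inequality and (2) now give
$$r^S-r^{PI}\le6L^2D+Cne^{-cL^2}. \tag{7}$$

**Step 2: the choice of $g_k$.** Let $m_k=E(X_k\mid X_{<k})$ and $\Gamma_k=\operatorname{Cov}(X_k\mid X_{<k})$. We have
$$\operatorname{Cov}(Z\mid W)=A(I+H^{\mathsf T}H)^{-1}A^{\mathsf T}\succeq\Sigma/(1+K^2).$$
A conditional variance is a minimum of the covariance form, and so is monotone in it. Since also $\operatorname{Var}(W_k\mid X_{<k})\ge1$,
$$\det\Gamma_k\ge\operatorname{Var}(W_k\mid X_{<k})\operatorname{Var}(Z_k\mid Z_{<k},W)\ge\sigma_k^2/(1+K^2).$$

Obtain $\tilde\Gamma_k$ from $\Gamma_k$ by adding to its first diagonal entry the least nonnegative amount that makes $\det\tilde\Gamma_k\ge\tau^2/(1+K^2)$. This amount is at most 1, because the second diagonal entry is at least 1. Let $g_k$ be the $N(m_k,\tilde\Gamma_k)$ density. Since $\Gamma_k\preceq\tilde\Gamma_k$,
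$$E\log\frac{p(X_k\mid X_{<k})}{g_k(X_k\mid X_{<k})}\le\frac12\log\frac{\det\tilde\Gamma_k}{\det\Gamma_k}\le\log^+\frac\tau{\sigma_k}. \tag{8}$$
Moreover, $\Omega_k^*=\operatorname{Cov}X_k^*$ satisfies $\Omega_k\preceq\Omega_k^*\preceq\Omega_k+I$.

**Step 3: the bound on $S_k$.** Let
$$R_{jk}=\operatorname{Cov}(X_j,X_k^*)=\operatorname{Cov}(X_j,m_k),\qquad\rho=\max_k\sum_{j>k}\|R_{jk}\| .$$
For a unit vector $e\in\mathbb R^2$, the vector $\operatorname{Cov}(X,e^{\mathsf T}m_k)$ has squared norm at most $\|\operatorname{Cov}X\|\operatorname{Var}(e^{\mathsf T}m_k)\le C$. Thus
$$\sum_j\|R_{jk}\|^2\le C,\qquad\rho\le C\sqrt n .$$

The density $f_{jk}(\cdot\mid x)$ is normal, with mean and covariance
$$EX_j+R_{jk}(\Omega_k^*)^{-1}(x-EX_k),\qquad\Omega_j-R_{jk}(\Omega_k^*)^{-1}R_{jk}^{\mathsf T}.$$
The determinant of this covariance equals
$$\det\Omega_j\cdot\det\operatorname{Cov}(X_k^*\mid X_j)/\det\Omega_k^* .$$
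It is at least $c\tau^2$, because $\operatorname{Cov}(X_k^*\mid X_j)\succeq\operatorname{Cov}(X_k^*\mid X)=\tilde\Gamma_k$. Therefore $f_{jk}\le C/\tau$. We use this bound for $j=k$, and for the at most $C$ indices with $\|R_{jk}\|>c_0$, where $c_0$ is a small constant.

For the other indices the covariance is bounded below. On that range the normal density is Lipschitz in its mean and covariance, uniformly in its argument. Hence
$$f_{jk}(x\mid x)\le p_j(x)+C\|R_{jk}\|(1+|x|).$$
Altogether,
$$S_k(x)\le\sum_{j>k}p_j(x)+C(\rho+\tau^{-1})(1+|x|). \tag{9}$$

**Step 4: integration.** Let $t$ be any number such that
$$\rho+\tau^{-1}+\sum_k\log^+(\tau/\sigma_k)\le Cnt .$$
We may assume $t\le1$, since $r^S\le E\|\nu\|^2\le Cn$. By Lemma 1, (8) and (9),
$$D\le Cnt+n\int_{\mathbb R^2}\int_0^{q(x)}\log\Bigl(1+\frac{u(x)}y\Bigr)\,dy\,dx,\qquad u(x)=Ct(1+|x|).$$
The inner integral equals $q\log(1+u/q)+u\log(1+q/u)$. It is at most $u+u\log(1+q/u)$, and also at most $2\sqrt{uq}$.

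Put $\ell=\log(2+1/t)$ and $L^2=C_1\ell$, where $C_1$ is a large constant. By the first bound, the disc $|x|\le L$ contributes at most $CtL^3\ell$ to the double integral. By the second bound, its complement contributes at most $C\sqrt t\,e^{-cL^2}\le Ct$. Hence
$$D\le Cnt\,\ell^{5/2}. \tag{10}$$
Using the same $L$ in (7), we obtain $r^S-r^{PI}\le Cnt\,\ell^4$.

**Step 5: the two parts of the theorem.** Since $\rho\le C\sqrt n$, the $t$ of part i) may be used in Step 4. This proves the stated inequality. Under (3), take $\tau=M/n$ with $M\ge1$ fixed. Since
$$\log^+\frac M{n\sigma_k}\le M\log\Bigl(1+\frac1{n\sigma_k}\Bigr),$$
we get $\limsup t\le1/M$. Letting $M\to\infty$ completes the proof of part i).

In part ii), $\sigma_k\ge K^{-1/2}$ for all $k$, and we take $\tau=K^{-1/2}$. It suffices to show that $\rho\le C$, for then Step 4 applies with $t=1/n$. We claim that for $j>k$,
$$\|R_{jk}\|^2\le C\sum_{l<k}(j-l)^{-4}\le C(j-k)^{-3}. \tag{11}$$
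This implies $\rho\le C$.

If the filter is sequential, $m_k$ is a function of the variables $\varepsilon_l,\eta_l$ with $l<k$. The projection of $X_j$ on these variables has variance at most $C\sum_{l<k}(j-l)^{-4}$. So (11) follows from the Cauchy–Schwarz inequality.

If $\Sigma\succeq K^{-1}I$, then
$$\operatorname{Var}(y^{\mathsf T}Z+w^{\mathsf T}W)=\|A^{\mathsf T}y+H^{\mathsf T}w\|^2+\|w\|^2\ge c(\|y\|^2+\|w\|^2).$$
Thus $\operatorname{Cov}X\succeq cI$. Since $\operatorname{Cov}m_k\preceq CI$, the matrix of regression coefficients of $X_k$ on $X_{<k}$ has norm at most $C$. Therefore
$$\|R_{jk}\|^2\le C\sum_{l<k}\|\operatorname{Cov}(X_j,X_l)\|^2 .$$
The decay of the entries of $A$ and $H$ gives $\|\operatorname{Cov}(X_j,X_l)\|\le C(j-l)^{-2}$, and (11) follows. ∎
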